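# Global exponential attitude and velocity estimation from coupled velocity measurements at bounded speed, under a necessary and sufficient excitation condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The attitude and velocity of a vehicle with bounded speed are to be estimated from an Inertial Measurement Unit (IMU), a magnetometer, some body-frame velocity components, and either the vertical velocity or the altitude. Existing observers that combine these measurements have local guarantees only. This paper proves that one condition, persistent excitation of the measured velocity directions in the horizontal plane, is necessary and sufficient both for uniform observability and for uniform, noise-tolerant estimation. The condition holds for a hovering multirotor. Under it, a Riccati observer that is given an upper bound on the speed is globally exponentially stable at any prescribed rate, has bounded gains, and tolerates sufficiently small IMU errors. With exact measurements, a variant converges globally and exponentially without knowing the bound.

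## I. Introduction

An accelerometer does not indicate the vertical on an accelerating vehicle, and velocity measurements are the usual remedy. When the whole velocity is measured in one frame, semi-global, almost global and global observers are available [1], [6], [8], [13], [18]. Small drones often have less information: rotor drag or a Pitot tube gives one or two body-frame components, and a barometer gives the vertical motion. The vertical velocity is bilinear in the body-frame velocity and the gravity direction, so the linear structure behind the global designs is lost.

Hua, Hamel and Samson [7] introduced this problem for two body-frame components. They proved local exponential stability of two Riccati observers under a condition on the tilt combined with one of four restrictions on the motion. They regarded semi-global and almost global results as precluded by the nonlinearities.

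The closest later results are due to Nyoba Tchonkeu, Berkane and Hamel.

- With Pitot tubes and a barometer, [15] proves local exponential stability when the measured directions and the vehicle's acceleration are both persistently exciting in the horizontal plane.
- With Pitot tubes and no barometer, [16] proves almost global stability when the measured directions are persistently exciting in three dimensions.
- With a barometer and no Pitot tube, [17] estimates the attitude and the vertical motion almost globally when the specific acceleration is persistently exciting in three dimensions.

The last two designs avoid the bilinear relation by using only one of the two sensors. For the sensors of [7], none of these three sets of conditions holds in hover or in steady straight flight.

For motions with bounded speed, the present paper establishes the following.

1. Horizontal excitation of the measured directions, condition (E) below, is necessary and sufficient for uniform observability. It is also necessary for any uniform, noise-tolerant estimator of the velocity. The four restrictions of [7] can therefore be dropped. The length of the observation window is determined up to an absolute factor for small excitation levels.
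2. Under (E), and with a known speed bound, an explicit observer is globally exponentially stable at any prescribed rate. It covers the sensors of both [7] and [15]. It needs no excitation of the acceleration, no uniform bound on the acceleration or angular velocity, and no knowledge of the constants in (E).
3. With exact measurements, global exponential convergence is retained when the speed bound is unknown.

Several ingredients are borrowed. The gravity direction is estimated in $\mathbb R^3$, as in [13]. The accelerometer is averaged in a gyro-stabilised frame, as in [12]. The rate is assigned as in [14], and confining an estimate to a known bounded set is standard for high-gain observers [4]. Linearising about an auxiliary estimate is the idea of the exogenous Kalman filter [10], which presupposes a convergent auxiliary observer. Here the auxiliary estimate need not converge. It only confines the linearisation point, and the Riccati matrix decides how accurate it must become.

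Section II fixes the setting and Section III presents the observer. Observability is studied in Section IV and stability in Section V. Section VI gives examples, and Section VII concludes. The proofs are in the Appendix.

## II. Preliminary material

### A. Notation

- $\{e_1,e_2,e_3\}$ is the canonical basis of $\mathbb R^3$, and $[a]_\times b=a\times b$. A vector is *horizontal* if it is orthogonal to $e_3$.
- $|\cdot|$ is the Euclidean norm or the induced matrix norm. On an interval $J$ of length $T$, $\|f\|^2=\frac1T\int_J|f|^2$.
- $R\in\mathrm{SO}(3)$ maps body coordinates to north-east-down coordinates, and $\gamma=R^\top e_3$ is the gravity direction.
- $V$ and $\Omega$ are the linear and angular velocities in the body frame, and $v=RV$.

### B. System equations and measurements

With $a_{\mathcal B}$ the specific acceleration and $g$ the gravity constant, a *motion* is a solution on $[0,\infty)$ of

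$$
\dot R=R[\Omega]_\times,\qquad \dot V=-\Omega\times V+a_{\mathcal B}+g\gamma . \tag{1}
$$

In particular $\dot\gamma=-\Omega\times\gamma$. The IMU delivers $\Omega_m=\Omega+n_\Omega$ and $a_m=a_{\mathcal B}+n_a$. The magnetometer delivers $m_{\mathcal B}=R^\top m_{\mathcal I}+n_m$, where $m_{\mathcal I}$ is a known unit vector not collinear with $e_3$. The letter $n$ denotes measurement errors.

The body-frame sensors measure $H(t)V$, where the matrix $H(t)$ is known and scaled so that $|H(t)|\le1$. The case of [7] is $H=H_0:=[e_1\ e_2]^\top$, and a single Pitot tube corresponds to $H=e_1^\top$. Time dependence of $H$ allows for outages.

The vertical sensor measures a variable $h$ satisfying

$$
\dot h=\gamma^\top V+n_v . \tag{2}
$$

For an altimeter, $h$ is the vertical position and $n_v=0$. If $v_3=\gamma^\top V$ is measured with error $n_v$, then $h$ is defined as the integral of that measurement. In both cases,

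$$
x=\begin{bmatrix}h\\V\\\gamma\end{bmatrix}\in\mathbb R^7,\qquad y=Cx+n_y,\qquad C=\begin{bmatrix}1&0&0\\0&H&0\end{bmatrix}. \tag{3}
$$

Set $n=(n_\Omega,n_a,n_v,n_y)$. The signals $\Omega$, $a_{\mathcal B}$, $H$ and the errors are measurable and locally bounded. Differential relations hold almost everywhere.

**Assumption 1.** There is $v_{max}>0$ such that $|v(t)|\le v_{max}$ for all $t\ge0$.

This assumption is also made in [7]. Throughout, $\ell=v_{max}/g$.

### C. Observability definitions and conditions

**Definition 1.** A linear time-varying system is *uniformly observable* with window $T$ if there is $c>0$ such that, on every interval $[t,t+T]$ with $t\geq 0$, the output $Y$ of every unforced solution $\xi$ satisfies $\|Y\|\ge c|\xi(t)|$.

The excitation condition is that there exist $\delta,\mu>0$ such that

$$
\frac1\delta\int_t^{t+\delta}|H(s)R(s)^\top w|^2ds\ \ge\ \mu|w|^2\quad\text{for all } t\ge0\text{ and all horizontal } w. \tag{E}
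$$

Necessarily $\mu\le1$. A condition of this type is one of the two hypotheses of [15, Lemma 1].

To state necessity for arbitrary estimators, note that adding a constant horizontal vector $w$ to $v$ produces another motion with the same $R$, $\Omega$, $a_{\mathcal B}$, $h$ and $v_3$. Call it the motion *shifted by $w$*.

**Definition 2.** The velocity is *uniformly estimable* along a motion if there are $T_e,K_e,w_e>0$ with the following property. For each $t_0\ge0$, some map from the record of $(\Omega,a_{\mathcal B},R^\top m_{\mathcal I},h,v_3,HV+n_H)$ on $[t_0,t_0+T_e]$ estimates $V(t_0+T_e)$ with an error at most

$$
\frac{|w|}2+K_e\Big(\int_{t_0}^{t_0+T_e}|n_H|^2\Big)^{1/2},
$$

for every horizontal shift $w$ with $|w|\le w_e$ and every bounded measurable $n_H$. The map may depend on the unshifted motion.

This is a weak requirement. It only asks that a small velocity error be halved in a fixed time, with a fixed sensitivity to noise.

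### D. The local Riccati observers

Write the attitude error as $R\hat R^\top\approx I_3+[\lambda]_\times$ and put $w=R(V-\hat V)$. With $HV$, $v_3$ and $m_{\mathcal B}$ as outputs, the linearised error system is

$$
\dot\lambda=0,\qquad \dot w=g\,e_3\times\lambda,\qquad
Y=\begin{bmatrix}HR^\top w\\ w_3+v^\top(e_3\times\lambda)\\ m_{\mathcal I}\times\lambda\end{bmatrix}. \tag{4}
$$

For $H=H_0$, both pairs $(A^\star,C^\star)$ of [7, Section IV] reduce to (4) by an orthogonal change of variables.

The following result is obtained in [7] from [5, Theorem 3.1 and Corollary 3.2]. Suppose that $v$ and $\Omega$ are continuous and bounded, that the Riccati weights are continuous, bounded and uniformly positive definite, and that the scalar gain is bounded and at least $1/2$. If (4) is uniformly observable, then both observers of [7] are locally exponentially stable. Only Corollary 1 below uses this result.

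The sufficient conditions for observability in [7, Lemmas 3 and 4] require, for some $\delta,\rho>0$,

$$
\frac1\delta\int_t^{t+\delta}R_{3,3}^2(s)\,ds\ge\rho^2\qquad\text{for all }t\ge0. \tag{5}
$$

They also require one of four restrictions: vertical motion, pure translation, $v_{max}\sup|\Omega|\le g\rho^2/\sqrt6$, or persistent acceleration along both horizontal axes.

## III. Observer design

Choose a rate $\alpha>0$ and constant symmetric matrices $Q>0$ and $S\ge s_0I_7$, with $s_0>0$.

A coarse gravity direction $\eta\in\mathbb R^3$ is obtained by averaging the accelerometer over a time $\tau>0$:

$$
\dot\eta=-\Omega_m\times\eta-\frac1\tau\Big(\eta+\frac{a_m}g\Big). \tag{6}
$$

Let $\hat x=(\hat h,\hat V,\hat\gamma)\in\mathbb R^7$ be the estimate of $x$. The product $\gamma^\top V$ in (2) is linearised at

$$
\gamma^\circ=\operatorname{proj}_{B(\eta,\,3\ell/\tau)}\hat\gamma,\qquad V^\circ=\operatorname{proj}_{B(0,\,v_{max})}\hat V, \tag{7}
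$$

where $\operatorname{proj}_{B(a,r)}$ is the projection onto the closed ball of centre $a$ and radius $r$. The observer is

$$
\dot{\hat x}=A\hat x+\begin{bmatrix}-\gamma^{\circ\top}V^\circ\\a_m\\0\end{bmatrix}+PC^\top Q(y-C\hat x),\qquad
A=\begin{bmatrix}0&\gamma^{\circ\top}&V^{\circ\top}\\0&-[\Omega_m]_\times&gI_3\\0&0&-[\Omega_m]_\times\end{bmatrix}, \tag{8}
$$

$$
\dot P=AP+PA^\top-PC^\top QCP+S+3\alpha P . \tag{9}
$$

The averaging time grows as long as it is short compared with the size of $P$:

$$
\dot\tau=\min\{1,\max\{0,2\chi-1\}\},\qquad \chi=\frac{\kappa\operatorname{tr}P}{\tau^2},\qquad \kappa=\frac{144\,\ell^2}{s_0\alpha}. \tag{10}
$$

The initial values $\hat x(0)$, $\eta(0)$, $\tau(0)=\tau_0>0$ and $P(0)=P(0)^\top>0$ are arbitrary.

The attitude is recovered by the TRIAD formula [3]. For $a\times b\ne0$, let $F(a,b)\in\mathrm{SO}(3)$ have as columns the normalisations of $a$, $a\times b$ and $a\times(a\times b)$. Set

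$$
\hat R=F(e_3,m_{\mathcal I})\,F(\hat\gamma,m_{\mathcal B})^\top, \tag{11}
$$

with $\hat R=I_3$ if $\hat\gamma\times m_{\mathcal B}=0$. The magnetometer does not enter (6)–(10), so magnetic disturbances affect neither $\hat V$ nor $\hat\gamma$.

The radius in (7) comes from the following bound.

**Lemma 1.** *Let Assumption 1 hold, and let $\tau$ be any absolutely continuous function with $\tau(0)=\tau_0>0$ and $0\le\dot\tau\le1$. If $(\tau+\ell)|n_\Omega|+|n_a|/g\le\bar\nu$ on $[0,t^*)$ for a constant $\bar\nu$, then on this interval*

$$
|\eta-\gamma|\le\frac{2\ell}\tau+\bar\nu+\varepsilon,\qquad \varepsilon(t):=\varepsilon_0\exp\Big(-\int_0^t\frac{ds}{\tau(s)}\Big)\le\frac{\varepsilon_0\tau_0}{\tau(t)}, \tag{12}
$$

*where $\varepsilon_0=1+|\eta(0)|$.*

The proof is in Appendix A.

## IV. Observability analysis

The analysis in [7] uses the outputs and their first derivatives. Here a long window is used instead. A gravity error $q$ generates a velocity error of order $gT|q|$ over a time $T$, whereas its direct contribution to the vertical velocity is at most $v_{max}|q|$. The first effect dominates when $T$ is large.

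Given the constants in (E), set

$$
\sigma=\frac{\sqrt\mu}{68},\qquad T=\text{the least multiple of }\delta\text{ with }T\ge\frac{16(16\ell+\delta)}{\sqrt\mu}. \tag{13}
$$

Then $T\le256(\ell+\delta)/\sqrt\mu$.

**Lemma 2.** *Let (E) hold. On an interval $J\subset[0,\infty)$ of length $T$, let $G,p,u$ be measurable functions with $|G-HR^\top|\le\sigma$, $|p-e_3|\le\sigma$ and $|u|\le v_{max}$. Every solution of*

$$
\dot z=p^\top w+u^\top q,\qquad \dot w=gq,\qquad \dot q=0 \tag{14}
$$

*satisfies*

$$
\frac{\sqrt\mu}2\|w\|\le\|Gw\|+\frac{16}T\|z\|, \tag{15}
$$

$$
\sup_J|w|\le2\|w\|,\qquad |q|\le\frac{4\|w\|}{gT},\qquad \sup_J|z|\le\|z\|+2T\|w\| . \tag{16}
$$

The proof is in Appendix B. The function $u$ need not be related to the true velocity. This is what makes the lemma usable far from convergence.

**Theorem 1.** *For a motion satisfying Assumption 1, the following are equivalent:*

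*(a) condition (E) holds for some $\delta,\mu>0$;*

*(b) system (4) is uniformly observable;*

*(c) the velocity is uniformly estimable.*

*In (b) one may take the window (13).*

The proof is in Appendix C.

For $H=H_0$ and a horizontal unit vector $w$,

$$
|H_0R^\top w|^2=1-(w^\top Re_3)^2\ge R_{3,3}^2 .
$$

Thus (5) implies (E) with $\mu=\rho^2$, which gives the following.

**Corollary 1.** *Under the hypotheses on signals and gains recalled in Section II-D, both observers of [7] are locally exponentially stable whenever (E) holds. In particular, (5) alone suffices.*

Both terms in the window (13) are needed.

**Proposition 1.** *Let $H=H_0$, $v_{max}>0$, $\delta>0$ and $0<\mu\le1/104$. There is a motion satisfying Assumption 1 and (E) with these constants along which a nonzero solution of (4) has zero output for a time at least $(\ell+\delta)/(6\sqrt\mu)$.*

The proof is in Appendix D.

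## V. Stability analysis

Lemma 2 bounds the Riccati matrix once the coarse gravity direction is accurate enough, whatever the estimation error.

**Lemma 3.** *Let (E) hold, let $P>0$ solve (9), and let $t\ge T$. Suppose that $|\gamma^\circ-\gamma|\le\sigma/2$, $|V^\circ|\le v_{max}$ and $T|n_\Omega|\le\sigma/2$ on $[t-T,t]$. Then*

$$
\operatorname{tr}P(t)\le\bar P_0:=c_0(1+T)^7e^{3\alpha T}, \tag{17}
$$

*where $c_0$ depends only on $\delta,\mu,g,Q,S$.*

The proof is in Appendix E. The main result concerns the error $\tilde x=x-\hat x$.

**Theorem 2.** *Let Assumption 1 and (E) hold. Consider (6)–(11) with any choice of $\alpha,Q,S,s_0,\eta(0),\tau_0,P(0)$ as in Section III. There exist $K,\bar n>0$, depending only on these choices and on $v_{max},\delta,\mu,g,m_{\mathcal I}$, with the following property.*

*If $|n_\Omega|\le\bar n$ and $|n_a|\le\bar n$, then for every $\hat x(0)\in\mathbb R^7$ the solution exists on $[0,\infty)$, and $\eta,\tau,P,P^{-1}$ are bounded by $K$. Moreover, for all $t\ge t_0\ge0$,*

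$$
|\tilde x(t)|^2\le Ke^{-2\alpha(t-t_0)}|\tilde x(t_0)|^2+K\int_{t_0}^te^{-2\alpha(t-s)}|n(s)|^2ds, \tag{18}
$$

$$
|\hat R(t)-R(t)|\le K\big(|\tilde x(t)|+|n_m(t)|\big). \tag{19}
$$

*In particular, with exact measurements, $\tilde x=0$ is uniformly globally exponentially stable with rate $\alpha$, and $\hat R-R$ tends to zero at the same rate.*

The proof is in Appendix F. By Theorem 1, condition (E) cannot be weakened for any estimator of attitude and velocity that meets Definition 2.

**Remark 1.** Suppose that the measurements are exact and $\sup|v|<v_{max}$. By (12), (18) and the boundedness of $\tau$, both projections in (7) are inactive after a finite time. From then on, (8)–(9) is the extended Kalman filter with prescribed degree of stability of [14].

**Remark 2.** The topological obstruction to global stability on $\mathrm{SO}(3)$ [2] does not apply, because $\hat\gamma$ evolves in $\mathbb R^3$. The output $\hat R$ may jump when $\hat\gamma\times m_{\mathcal B}$ vanishes. With exact measurements this is confined to a finite initial interval.

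The speed bound is the only prior information about the motion used in (6)–(11). It can be dispensed with if the gain $1/\tau$ is allowed to tend to zero.

**Theorem 3.** *Replace (10) by $\tau=1+t$. In (7), replace $\ell$ by $\hat\ell(t)=\sqrt{\ln(e+t)}$ and $v_{max}$ by $g\hat\ell(t)$. Suppose that the measurements are exact. For every motion with bounded velocity satisfying (E), and every $\eta(0)$ and $P(0)>0$, there is $K$ such that*

$$
|\tilde x(t)|+|\hat R(t)-R(t)|\le Ke^{-\alpha t}\big(1+|\tilde x(0)|\big)
$$

*for all $\hat x(0)$ and $t\ge0$.*

The proof is in Appendix G. No robustness to measurement errors is claimed for this variant.

## VI. Examples

- **Multirotor ($H=H_0$).** If the tilt never exceeds an angle $\theta<\pi/2$, then (E) holds with $\mu=\cos^2\theta$ and any $\delta$. Theorem 2 covers every such flight at bounded speed, including hover.

- **A motion outside the earlier conditions.** Take $H=H_0$, $R_{3,3}\equiv1$, a constant horizontal velocity, and a constant yaw rate with $|v||\Omega|>g/\sqrt6$. None of the four restrictions of [7] holds. The excitation conditions of [15]–[17] fail too, since $Ra_{\mathcal B}=-ge_3$ and $H_0R^\top e_3=0$. Yet (E) holds with $\mu=1$.

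- **Horizontal thrust axis.** The second motion in Appendix D has $R_{3,3}\equiv0$ and satisfies (E). Hence (E) is strictly weaker than (5).

- **One Pitot tube ($H=e_1^\top$).** In a turn at zero pitch and constant heading rate $\omega\neq0$, (E) holds with $\delta=\pi/|\omega|$ and $\mu=1/2$, while the condition of [16] fails. At constant attitude (E) fails, and the velocity is not uniformly estimable by any method.

## VII. Conclusions

At bounded speed, horizontal excitation of the measured velocity directions is exactly the condition for uniform, noise-tolerant estimation of attitude and velocity from coupled velocity measurements. Given a speed bound, global exponential stability at any rate requires no more excitation than local estimation does.

The constants $K$ and $\bar n$ produced by the proof are conservative, and no numerical evaluation is reported. Small IMU biases are tolerated through (18), but they are not estimated.

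## Appendix

### A. Proof of Lemma 1

In terms of the measured inputs,

$$
\dot V=-\Omega_m\times V+a_m+g\gamma+n_\Omega\times V-n_a,\qquad \dot\gamma=-\Omega_m\times\gamma+n_\Omega\times\gamma . \tag{20}
$$

Let $\zeta=\tau(\eta-\gamma)+V/g$. From (6) and (20),

$$
\dot\zeta=-\Omega_m\times\zeta-\frac{1-\dot\tau}\tau\Big(\zeta-\frac Vg\Big)+\nu,\qquad \nu=n_\Omega\times\Big(\frac Vg-\tau\gamma\Big)-\frac{n_a}g .
$$

Since $|\nu|\le\bar\nu$ and $|V|/g\le\ell$,

$$
\frac d{dt}|\zeta|\le-\frac{1-\dot\tau}\tau(|\zeta|-\ell)+\bar\nu .
$$

Hence $Z=|\zeta|-\ell-\tau\bar\nu$ satisfies $\dot Z\le-(1-\dot\tau)Z/\tau$ and $Z(0)\le\tau_0\varepsilon_0$. Integration gives $Z\le\tau\varepsilon$.

The first inequality in (12) now follows from $\tau|\eta-\gamma|\le|\zeta|+\ell$. The second follows from $1/\tau\ge\dot\tau/\tau$. ∎

### B. Proof of Lemma 2

Let $w_c$ be the value of the affine function $w$ at the midpoint of $J$. Then

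$$
\|w\|^2=|w_c|^2+\frac{g^2T^2|q|^2}{12},\qquad \sup_J|w|\le|w_c|+\frac{gT|q|}2 .
$$

These give the first two inequalities in (16).

*Horizontal part.* Split $J$ into intervals of length $\delta$. On each, let $\bar w$ be the horizontal part of the midpoint value of $w$. Then

$$
\|w-\bar w\|\le\|w_3\|+\frac{g\delta|q|}2\le\|w_3\|+\frac{2\delta}T\|w\| .
$$

Condition (E) gives $\sqrt\mu\|\bar w\|\le\|HR^\top\bar w\|$. Using $\mu\le1$ and $|H|\le1$,

$$
\sqrt\mu\|w\|\le\|HR^\top w\|+2\|w-\bar w\|\le\|Gw\|+2\|w_3\|+\Big(\sigma+\frac{4\delta}T\Big)\|w\| . \tag{21}
$$

*Vertical part.* Put $r=\dot z-w_3=(p-e_3)^\top w+u^\top q$. Then

$$
\|r\|\le\Big(\sigma+\frac{4\ell}T\Big)\|w\|\le\|w\| .
$$

In particular $\|\dot z\|\le2\|w\|$, which gives the last inequality in (16).

Let $f$ be $z$ minus the primitive of $r$ that vanishes at the left end of $J$. Then $\dot f=w_3$, so $f$ is a polynomial of degree at most two. Also $\|f\|\le\|z\|+T\|r\|$.

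The Legendre polynomials of degrees $0,1,2$ on $J$, normalised for $\|\cdot\|$, have mutually orthogonal derivatives with squared norms $0$, $12/T^2$ and $60/T^2$. Therefore $\|\dot f\|\le8\|f\|/T$, and

$$
\|w_3\|\le\frac8T\|z\|+8\Big(\sigma+\frac{4\ell}T\Big)\|w\| .
$$

Substitution into (21) yields

$$
\sqrt\mu\|w\|\le\|Gw\|+\frac{16}T\|z\|+\Big(17\sigma+\frac{64\ell+4\delta}T\Big)\|w\| .
$$

By (13) the last coefficient is at most $\sqrt\mu/2$, which proves (15). ∎

### C. Proof of Theorem 1

*(a)⇒(b).* Apply Lemma 2 on $[t,t+T]$ with $G=HR^\top$, $p=e_3$, $u=v$, $q=e_3\times\lambda$ and $z(t)=0$. Then $\dot z$ is the second output of (4), and $\|z\|\le T\|\dot z\|$. By (15) and (16), $|w(t)|$ and $|e_3\times\lambda|$ are at most a constant times $\|Y\|$. So is $|m_{\mathcal I}\times\lambda|$. Since $m_{\mathcal I}$ and $e_3$ are not collinear, the same holds for $|\lambda|$.

*(b)⇒(a).* For horizontal $w$, the constant pair $(\lambda,w)=(0,w)$ solves (4), with output $(HR^\top w,0,0)$. Definition 1 then gives (E).

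*(a)⇒(c).* Use Theorem 2, whose proof does not rely on Theorem 1, with the speed bound $v_{max}+1$, and take $w_e=1$. Start the observer at $t_0$ with fixed values of $\eta,\tau,P$ and with $\hat x(t_0)$ equal to the state of the unshifted motion. The initial error has norm $|w|$, and $K$ does not depend on $t_0$ or $w$. Choose $T_e>0$ with $Ke^{-2\alpha T_e}\le1/4$. Then (18) gives the required bound with $K_e=\sqrt K$.

*(c)⇒(a).* Let $w$ be horizontal with $|w|=w_e$. The shifted motion with $n_H=0$ and the unshifted motion with $n_H=HR^\top w$ produce the same record, and hence the same estimate. Their final velocities differ by $|w|$ in norm, so

$$
|w|\le\frac{|w|}2+K_e\Big(\int_{t_0}^{t_0+T_e}|HR^\top w|^2\Big)^{1/2}.
$$

By homogeneity, this is (E) with $\delta=T_e$ and $\mu=1/(4K_e^2T_e)$. ∎

### D. Proof of Proposition 1

Choose $\lambda$ collinear with $m_{\mathcal I}$ so that $q=e_3\times\lambda$ is a unit vector. Write $b=Re_3$, so that $|H_0R^\top w|=|b\times w|$. The output of (4) vanishes whenever $b$ is collinear with $w$ and $w_3+v^\top q=0$.

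In both motions below, $v$ is constant and $b$ turns in a fixed plane. Rotation about the normal to that plane defines $R$, and (1) then defines $\Omega$ and $a_{\mathcal B}$.

*First motion.* Let

$$
t_1=\ell\sqrt{(1-\mu)/\mu},\qquad v=v_{max}\,q,\qquad w(t)=-v_{max}e_3+g(t-t_1)q .
$$

Take $b=-w/|w|$ on $[0,2t_1]$ and keep $b$ constant afterwards. The output vanishes on $[0,2t_1]$. On that interval $R_{3,3}^2=\ell^2/(\ell^2+(t-t_1)^2)\ge\mu$, and $R_{3,3}^2=\mu$ afterwards. Thus (E) holds.

*Second motion.* Let

$$
t_2=\frac{\delta}{\sqrt{104\mu}}\ge\delta,\qquad v=0,\qquad w(t)=gt_2\,e_3\times q+g(t-t_2)q .
$$

Take $b=w/|w|$ on $[0,2t_2]$, where the output vanishes. The vector $b$ is horizontal and turns at a rate between $1/(2t_2)$ and $1/t_2$. Let it continue in the same direction at the rate $1/(2t_2)$.

In any time $\delta$, $b$ sweeps an angle of at least $\varphi=\delta/(2t_2)\le1/2$. The integral of $\sin^2$ over an interval of length $\varphi$ is at least $(\varphi-\sin\varphi)/2\ge\varphi^3/13$. For a horizontal unit vector, the left side of (E) is therefore at least

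$$
\frac{t_2}\delta\cdot\frac{\varphi^3}{13}=\frac{\varphi^2}{26}=\mu .
$$

Finally, $2t_1\ge1.9\,\ell/\sqrt\mu$ and $2t_2\ge\delta/(5.1\sqrt\mu)$. Since $1/1.9+5.1<6$, one of these two times is at least $(\ell+\delta)/(6\sqrt\mu)$. ∎

### E. Proof of Lemma 3

Here $c$ denotes positive constants depending only on $\delta,\mu,g,Q,S$.

*Gramian.* On $J=[t-T,t]$, define $R_m$ by $\dot R_m=R_m[\Omega_m]_\times$ and $R_m(t-T)=R(t-T)$. The derivative of $R_mR^\top$ is $R_m[n_\Omega]_\times R^\top$, so $|R_m-R|\le\sigma/2$.

The orthogonal change of variables $(z,w,q)=\operatorname{diag}(1,R_m,R_m)\,\xi$ turns $\dot\xi=A\xi$ into (14), with $p=R_m\gamma^\circ$ and $u=R_mV^\circ$. Also $C\xi=(z,Gw)$ with $G=HR_m^\top$. The hypotheses of Lemma 2 hold. Since $T\ge\delta$, (15) and (16) give $|\xi(t)|\le c(1+T)\|C\xi\|$.

Let $\Phi$ be the transition matrix of $A$. Then $\Psi(s,t)=e^{3\alpha(s-t)/2}\Phi(s,t)$ is that of $\bar A=A+\frac{3\alpha}2I_7$, and the preceding bound gives

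$$
\mathcal G:=\int_J\Psi(s,t)^\top C(s)^\top C(s)\Psi(s,t)\,ds\ \ge\ \frac{e^{-3\alpha T}}{c(1+T)}I_7 . \tag{22}
$$

Integrating (14) with $|p|\le2$ and $|u|\le v_{max}\le gT$ also gives $|\Psi(s',s)|\le c(1+T)^2$ for $s'\le s$ in $J$.

*Duality.* This step is the classical argument of [11]. For a unit vector $\xi_0\in\mathbb R^7$, put

$$
\omega(s)=C(s)\Psi(s,t)\mathcal G^{-1}\xi_0,\qquad \psi(s)=\int_{t-T}^s\Psi(s',s)^\top C(s')^\top\omega(s')\,ds' .
$$

Then $\dot\psi=-\bar A^\top\psi+C^\top\omega$, $\psi(t-T)=0$ and $\psi(t)=\xi_0$. By (9),

$$
\frac d{ds}(\psi^\top P\psi)=\psi^\top S\psi+2\omega^\top CP\psi-\psi^\top PC^\top QCP\psi\le\psi^\top S\psi+\omega^\top Q^{-1}\omega .
$$

Now $\int_J|\omega|^2=\xi_0^\top\mathcal G^{-1}\xi_0$, and the Cauchy–Schwarz inequality gives $\int_J|\psi|^2\le c(1+T)^6\int_J|\omega|^2$. Integrating over $J$ and using (22) yields $\xi_0^\top P(t)\xi_0\le c(1+T)^7e^{3\alpha T}$, which proves (17). ∎

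### F. Proof of Theorem 2

**Step 1: existence.** The right-hand sides of (6)–(10) are locally Lipschitz in the state for $\tau>0$. Let $A_0$ be $A$ with $\Omega_m$ set to zero, so that $|A_0|\le|\gamma^\circ|+v_{max}+g$. While $P>0$, its inverse $N$ satisfies

$$
\dot N=-NA-A^\top N+C^\top QC-NSN-3\alpha N . \tag{23}
$$

Since $A-A_0$ is skew-symmetric, it does not contribute to the traces, and

$$
\begin{aligned}
\tfrac d{dt}\operatorname{tr}P&\le(2|A_0|+3\alpha)\operatorname{tr}P+\operatorname{tr}S,\\
\tfrac d{dt}\operatorname{tr}N&\le2|A_0|\operatorname{tr}N+7|Q|-\tfrac{s_0}7(\operatorname{tr}N)^2 .
\end{aligned} \tag{24}
$$

On a bounded time interval, $\tau_0\le\tau\le\tau_0+t$, so $\eta$, $\gamma^\circ$ and $A_0$ are bounded. By (24), so are $P$ and $N$. Equation (8) then has at most linear growth in $\hat x$. The solution therefore exists for all time, with $P>0$.

**Step 2: constants.** Define

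$$
M=6\ell+\varepsilon_0\tau_0,\qquad \tau_*=\frac{2M}\sigma,\qquad c_1=2\Big(1+\frac M{\tau_0}+v_{max}+g\Big)+3\alpha+\operatorname{tr}S,
$$

$$
\bar P_1=\Big(1+\max\Big\{\operatorname{tr}P(0),\frac{\tau_*^2}\kappa\Big\}\Big)e^{c_1(\tau_*+T)},\qquad \bar P=\max\{\bar P_0,\bar P_1\},
$$

$$
\bar\tau=\max\{\tau_0,\sqrt{2\kappa\bar P}\},\qquad \tau_1=\bar\tau+1 .
$$

Choose $\bar n>0$ such that

$$
T\bar n\le\sigma/2,\qquad \tau_1(\tau_1+\ell+1/g)\,\bar n\le\ell .
$$

None of these numbers depends on $\hat x(0)$.

Let $[0,t^*)$ be the maximal interval on which $\tau<\tau_1$. Lemma 1 applies there with $\bar\nu=\ell/\tau_1\le\ell/\tau$. Together with (7), it gives

$$
|\gamma-\gamma^\circ|\le\frac{6\ell}\tau+\varepsilon\le\frac M\tau . \tag{25}
$$

By (24), it follows that on $[0,t^*)$

$$
\tfrac d{dt}(1+\operatorname{tr}P)\le c_1(1+\operatorname{tr}P). \tag{26}
$$

**Step 3: boundedness of $P$ and $\tau$.** The claim is that $\operatorname{tr}P(t)\le\bar P$ for every $t<t^*$. There are three cases.

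- If $t\le T$, then (26) gives $\operatorname{tr}P(t)\le\bar P_1$.
- If $t>T$ and $\tau(t-T)\ge\tau_*$, then (25) and Lemma 3 give $\operatorname{tr}P(t)\le\bar P_0$.
- If $t>T$ and $\tau(t-T)<\tau_*$, let $t'$ be the last time in $[0,t-T]$ at which $\chi\le1$, or $t'=0$ if there is none. Then $\operatorname{tr}P(t')\le\max\{\operatorname{tr}P(0),\tau_*^2/\kappa\}$. On $(t',t-T)$ one has $\dot\tau=1$, so $t-t'\le\tau_*+T$. By (26), $\operatorname{tr}P(t)\le\bar P_1$.

Consequently, $\tau\ge\bar\tau$ implies $\chi\le1/2$ and $\dot\tau=0$. Thus $\tau\le\bar\tau$ and $t^*=\infty$.

By (12) and (25), $\eta$ and $A_0$ are uniformly bounded. The second inequality in (24) then bounds $N$ uniformly.

**Step 4: decay.** By (2), (8) and (20), the error satisfies exactly

$$
\dot{\tilde x}=(A-PC^\top QC)\tilde x+D-PC^\top Qn_y,\qquad
D=\begin{bmatrix}d+n_v\\n_\Omega\times V-n_a\\n_\Omega\times\gamma\end{bmatrix},
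$$

where $d=(\gamma-\gamma^\circ)^\top(V-V^\circ)$. Let $\mathcal L=\tilde x^\top N\tilde x$. Using (23) and completing two squares,

$$
\begin{aligned}
\dot{\mathcal L}&=-3\alpha\mathcal L-\tilde x^\top NSN\tilde x+2\tilde x^\top ND-\tilde x^\top C^\top QC\tilde x-2\tilde x^\top C^\top Qn_y\\
&\le-3\alpha\mathcal L+\frac{|D|^2}{s_0}+n_y^\top Qn_y\\
&\le-3\alpha\mathcal L+\frac{2d^2}{s_0}+c_2|n|^2,
\end{aligned} \tag{27}
$$

where $c_2$ depends only on $v_{max},s_0,Q$.

The vector $V$ lies in $B(0,v_{max})$ and the projection is nonexpansive, so

$$
|V-V^\circ|^2\le|\tilde x|^2\le(\operatorname{tr}P)\,\mathcal L . \tag{28}
$$

By (25), (28) and the definition of $\chi$,

$$
\frac{2d^2}{s_0}\le\Big(\alpha\chi+\frac{4\bar P\varepsilon^2}{s_0}\Big)\mathcal L .
$$

Hence

$$
\dot{\mathcal L}\le(-2\alpha+\beta)\mathcal L+c_2|n|^2,\qquad \beta=\alpha\max\{\chi-1,0\}+\frac{4\bar P\varepsilon^2}{s_0}.
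$$

The set $\{\chi>1\}$ has measure at most $\bar\tau$, because $\dot\tau=1$ on it. Moreover, $\chi\le\kappa\bar P/\tau_0^2$ and $\varepsilon\le\varepsilon_0e^{-t/\bar\tau}$. Therefore

$$
\int_0^\infty\beta\le\frac{\alpha\kappa\bar P\bar\tau}{\tau_0^2}+\frac{2\bar P\varepsilon_0^2\bar\tau}{s_0}.
$$

Grönwall's inequality and the bounds on $P$ and $N$ give (18).

**Step 5: attitude.** Since $F(R^\top a,R^\top b)=R^\top F(a,b)$, formula (11) returns $R$ at the pair $(\gamma,R^\top m_{\mathcal I})$. As $R$ ranges over $\mathrm{SO}(3)$, these pairs form a compact subset of the open set on which $F$ is smooth. Thus (19) holds when $|\gamma-\hat\gamma|+|n_m|$ is below a positive threshold depending only on $m_{\mathcal I}$. Above the threshold it follows from $|\hat R-R|\le2$, after increasing $K$. ∎

### G. Proof of Theorem 3

Here $c$ denotes constants independent of $t$ and $\hat x(0)$. Step 1 of Appendix F and inequality (27) remain valid, with the speed bound in the estimate of $|A_0|$ replaced by $g\hat\ell(t)$. Lemma 1, applied with a true bound on the speed and $\bar\nu=0$, gives

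$$
|\gamma-\gamma^\circ|\le\frac{c\,\hat\ell(t)}{1+t}.
$$

Let $T(t)$ be the window (13) for the speed bound $g\hat\ell(t)$. Then $T(t)\le c\,\hat\ell(t)$.

Since $\hat\ell$ is increasing and unbounded, there is a time $t_1$, independent of $\hat x(0)$, such that two properties hold for all $t\ge t_1$. First, $g\hat\ell(t)\ge\sup|v|$, so (28) holds. Second, the hypotheses of Lemma 3 hold on $[t-T(t),t]$ with the bound $g\hat\ell(t)$.

The constant $c_0$ in (17) does not depend on the speed bound. Hence

$$
\operatorname{tr}P(t)\le c\,e^{c\hat\ell(t)}\le c\,(1+t)^{1/2},\qquad t\ge t_1 .
$$

By (27) and (28),

$$
\dot{\mathcal L}\le\Big(-3\alpha+\frac{c\ln(e+t)}{(1+t)^{3/2}}\Big)\mathcal L,\qquad t\ge t_1 .
$$

The second term in the bracket is integrable, so

$$
|\tilde x(t)|^2\le c\,(1+t)^{1/2}e^{-3\alpha t}\mathcal L(t_1)\le c\,e^{-2\alpha t}\mathcal L(t_1).
$$

On $[0,t_1]$, the quantities $\gamma^\circ$, $V^\circ$, $d$ and $P$ are bounded independently of $\hat x(0)$. By (27), both $\mathcal L$ and $|\tilde x|^2$ are at most $c(1+|\tilde x(0)|^2)$ there. This proves the bound on $\tilde x$, and Step 5 of Appendix F gives the bound on $\hat R-R$. ∎
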